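\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact Identifiability in Bivariate Categorical Causal Discovery\\ via the Discrete Wave Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classification with optimal label permutation (COLP) identifies the causal direction between two categorical variables outside a set of parameters of measure zero. We determine this set for the logistic link. Suppose that the variables are dependent, the cause has at least four levels, and the effect has at least five. Then the direction is non-identifiable if and only if the sorted probability table solves the discrete wave equation $p_{s-1,\ell}+p_{s+1,\ell}=p_{s,\ell-1}+p_{s,\ell+1}$. Neither bound on the number of levels can be lowered. For every table size from $3\times3$ upward, the dependent non-identifiable tables form a manifold of dimension exactly four, described by elliptic functions. We deduce that five equally likely levels guarantee identifiability for every dependent table. We also show that the sample size needed to learn the direction scales as the inverse square of the residual in the wave equation.
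\end{abstract}

\section{Introduction}

A bivariate causal model reveals the direction of causation unless the joint distribution can also be generated by the same kind of model run backward. For several standard models, these exceptional distributions are well understood. In linear models they are Gaussian \citep{shimizu}. In additive noise models they satisfy a differential equation \citep{hoyer}, and under regularity conditions they have been listed for post-nonlinear models \citep{zhang}. Discrete additive noise models were treated by \citet{peters}. Such results allow one to decide whether a particular mechanism or design is safe.

For causal models built on ordinal regression, less is available. \citet{nimallick} showed that the direction between two ordinal variables is identifiable for almost all parameters. \citet{ni} extended this to unordered categories with COLP, which treats the order of the labels as a parameter; see \citet{nireview} for a recent review. Both proofs place the exceptions inside the zero set of an analytic function, and neither describes them. This leaves out, for example, a uniformly distributed cause, since fixing a margin is itself a condition of measure zero. Recently, \citet{mishra} proved identifiability at every parameter value for an edge between an ordered logit variable and a one-parameter exponential family variable, each with at least three values. As they show, the ordered logit model is not such an exponential family, so their theorem does not cover two ordered logit variables.

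In this paper, we ask which tables are logistic COLP models in both directions. The question involves two unknown permutations and a system of nonlinear equations, but the answer is a \emph{linear} condition on the joint probabilities that contains no parameter. After the table is sorted, the two vertical neighbors of each interior cell must have the same total probability as its two horizontal neighbors. This condition is necessary for dependent tables of all sizes, and we find exactly the sizes for which it is sufficient (Theorem \ref{thm:wave}). We then classify the exceptional tables (Theorem \ref{thm:class}), show that balanced designs avoid them (Theorem \ref{thm:bal}), and prove matching upper and lower bounds on the probability of choosing the wrong direction (Theorem \ref{thm:rate}).

Our question is an instance of conditional specification \citep{acs}. Its closest continuous relative is the family with Pareto conditionals of \citet{arnold}, in which the densities $(\lambda_0+\lambda_1x+\lambda_2y+\lambda_3xy)^{-2}$ have proportional odds in both directions. The classification also uses classical material on biquadratic curves, namely the recurrences of \citet{mcmillan} and \citet{qrt} and the treatment of Poncelet polygons by elliptic curves \citep{gh}. To our knowledge, their connection with ordinal regression and the wave equation criterion are new.

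\section{Proposed Criterion}

Section \ref{sec:model} recalls the model, Section \ref{sec:res} defines the residual on which the criterion is based, and Section \ref{sec:id} states the results.

\subsection{COLP-Based Causal Models}\label{sec:model}

Let $X\in\{1,\dots,S\}$ and $Y\in\{1,\dots,L\}$, where $S,L\ge3$ throughout. A \emph{table} is a matrix of positive probabilities $p_{s\ell}=P(X=s,Y=\ell)$. Let $F(x)=1/(1+e^{-x})$. Following \citet{ni}, the model $M_0:X\to Y$ is the set of tables
\begin{align}\label{eq:colp}
p_{s\ell}=\omega_s\left[F(\gamma_{\sigma(\ell)}-\beta_s)-F(\gamma_{\sigma(\ell)-1}-\beta_s)\right].
\end{align}
Here $\omega$ is a positive probability vector, $\beta\in\mathbb R^S$, $\sigma$ is a permutation, and $-\infty=\gamma_0<\gamma_1=0<\gamma_2<\dots<\gamma_L=\infty$. There are $2S+L-3$ continuous parameters. The model $M_1:Y\to X$ is defined by exchanging rows and columns, with its own parameters and its own permutation.

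We call a table \emph{reversible} if it lies in $M_0\cap M_1$. The direction is identifiable at $p\in M_0$ exactly when $p$ is not reversible. Tables under which $X$ and $Y$ are independent are trivially reversible, so we study \emph{dependent} tables. In \eqref{eq:colp}, these are the tables with nonconstant $\beta$.

\subsection{The Wave Residual}\label{sec:res}

A table in $M_0$ is \emph{sorted} if \eqref{eq:colp} holds with $\sigma$ the identity and $\beta_1\le\dots\le\beta_S$. Any table in $M_0$ can be sorted by relabeling, which does not affect reversibility. For a dependent table, no model fitting is needed. One orders the columns by the ratio of any two nonproportional rows, and then orders the rows by $p_{sL}/p_{s1}$, breaking ties arbitrarily (Lemma \ref{lem:cr}). The \emph{wave residual} of a sorted table is
\begin{align*}
(\Box p)_{s\ell}=p_{s-1,\ell}+p_{s+1,\ell}-p_{s,\ell-1}-p_{s,\ell+1},\qquad 1<s<S,\quad 1<\ell<L.
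\end{align*}
The equation $\Box p=0$ is the discrete wave equation. It is well known that its solutions are the sums of a function of $s+\ell$ and a function of $s-\ell$ \citep{strang}.

We also use the \emph{cross-ratios} of a positive vector $v=(v_1,\dots,v_m)$,
\begin{align*}
\chi_j(v)=\left(1+\frac{v_j}{v_{j-1}}\right)\left(1+\frac{v_j}{v_{j+1}}\right),\qquad 1<j<m.
\end{align*}
A table satisfies \eqref{eq:colp} with $\sigma$ the identity if and only if all its rows have the same cross-ratios (Lemma \ref{lem:cr}).

\subsection{Identifiability}\label{sec:id}

We begin with some intuition. For the columns of a sorted table to share their cross-ratios, $(S-2)(L-1)$ equations must hold among $2S+L-3$ parameters. One might therefore expect large dependent tables never to be reversible. However, the table
\begin{align}\label{eq:hankel}
p^*_{s\ell}\propto\frac1{s+\ell}-\frac1{s+\ell+1}
\end{align}
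has every row and column cross-ratio equal to $4$, so it is reversible for all $S$ and $L$. It is a single wave, constant along the antidiagonals. Our main theorem says that every dependent reversible table is a sum of two waves, and that in all but the narrowest tables of $M_0$ nothing more is required.

\begin{Thm}\label{thm:wave}
Let $p\in M_0$ be dependent and sorted.
\begin{enumerate}
\item[(a)] If $p$ is reversible, then $\beta_1<\dots<\beta_S$ and $\Box p=0$.
\item[(b)] If $S\ge4$, $L\ge5$, and $\Box p=0$, then $p$ is reversible.
\item[(c)] For every size with $S=3$ or $L\le4$, some such $p$ has $\Box p=0$ and is not reversible.
\end{enumerate}
\end{Thm}

The proofs follow the references. By part (a), a single nonzero residual, which involves four cells, excludes $Y\to X$ under all $S!$ label permutations at once.

We next describe the exceptional tables, including those of the sizes in part (c). Let $R_{S,L}$ be the set of sorted, dependent, reversible $S\times L$ tables.

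\begin{Thm}\label{thm:class}
The following hold for all $S,L\ge3$.
\begin{enumerate}
\item[(a)] $R_{3,L}$ consists of the tables that, up to a common factor, have $\ell$th column
\begin{align*}
(c_\ell-c_{\ell-1})\left(\frac1{c_{\ell-1}c_\ell},\ 1,\ \frac{\mu}{(1-ac_{\ell-1})(1-ac_\ell)}\right)^T,
\end{align*}
where $a,\mu>0$, $0<c_0<\dots<c_L<1/a$, and
\begin{align}\label{eq:mcm}
c_{\ell-1}+c_{\ell+1}=\frac{1+\mu}a+\frac{\mu c_\ell}{1-ac_\ell}-\frac1{c_\ell},\qquad 1\le \ell<L.
\end{align}
\item[(b)] $R_{S,L}$ is a nonempty real analytic manifold of dimension four. Taking the normalized upper left $3\times3$ block maps it diffeomorphically onto an open subset of $R_{3,3}$.
\item[(c)] Every table in a dense subset of $R_{S,L}$ has the form
\begin{align*}
p_{s\ell}\propto h\big(z_++(s+\ell)\delta\big)-h\big(z_-+(s-\ell)\delta\big),\qquad h(z)=\zeta(z+\delta/2)-\zeta(z-\delta/2),
\end{align*}
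where $z_+,z_-,\delta\in\mathbb C$ and $\zeta$ is the Weierstrass zeta function of a lattice.
\end{enumerate}
\end{Thm}

Thus the dependent exceptions have codimension $2S+L-7$ in $M_0$. The recurrence \eqref{eq:mcm} is a McMillan map. Geometrically, the thresholds and the regression coefficients of a reversible table mark the vertices of two polygonal paths that are inscribed in one conic and circumscribed about another, as in Poncelet's theorem. Two conics and two starting points have four degrees of freedom up to projective equivalence, however long the paths are.

This structure yields a guarantee that can be checked from one margin, without knowing the mechanism.

\begin{Thm}\label{thm:bal}
Let $p\in M_0$ be dependent. If five levels of $X$ are equally likely, or five levels of $Y$ are equally likely, then $p$ is not reversible. The number five cannot be replaced by four.
\end{Thm}

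Finally, the size of the residual measures how hard the direction is to learn. The rule of \citet{ni}, with exhaustive search over permutations, reports $X\to Y$ when the supremum of the likelihood over $M_0$ exceeds that over $M_1$. Let $\|\cdot\|$ be the sum of absolute entries, and let $\dist(p,M_1)=\inf_{q\in M_1}\|p-q\|$.

\begin{Thm}\label{thm:rate}
Let $S\ge4$ and $L\ge5$, and let $K$ be a compact set of dependent sorted tables in $M_0$. There are constants $C_1,C_2>0$, depending only on $K$, such that the following hold for every $p\in K$ and every number $n$ of independent observations.
\begin{enumerate}
\item[(a)] $C_1\|\Box p\|\le\dist(p,M_1)\le C_2\|\Box p\|$.
\item[(b)] Under $p$, the likelihood rule errs with probability at most $2^{SL}\exp(-C_1n\|\Box p\|^2)$.
\item[(c)] There is $q\in M_1$ such that every rule satisfies
\begin{align*}
P_p(\text{report }Y\to X)+P_q(\text{report }X\to Y)\ge\tfrac12\exp(-C_2n\|\Box p\|^2).
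\end{align*}
\end{enumerate}
\end{Thm}

The set $K$ may contain reversible tables. As $p$ approaches one of them, a sample size of order $\|\Box p\|^{-2}$ is necessary for any method and sufficient for the likelihood rule.

\section{Examples}

The following examples are exact and can be checked by hand.

\subsection{A Reversible Table without Symmetry}

Taking $(a,\mu,c_0,c_1)=(1/2,1/2,1/4,2/5)$ in \eqref{eq:mcm} gives $c_2=1/2$, $c_3=14/15$, and
\begin{align*}
p\propto\begin{pmatrix}1260&420&780\\126&84&364\\90&70&455\end{pmatrix}.
\end{align*}
Each row has cross-ratio $80/39$ and each column has cross-ratio $66/25$, so both causal models fit perfectly. The wave equation reads $420+70=126+364$.

\subsection{A Truncated Location Model}

Fix $\delta>0$ and $g\in\mathbb R$, and let
\begin{align*}
p_{s\ell}\propto F\big(g+(\ell-s)\delta\big)-F\big(g+(\ell-s-1)\delta\big).
\end{align*}
This table arises when rounded logistic noise is added to a uniform cause and outcomes outside $\{1,\dots,L\}$ are discarded. All its row and column cross-ratios equal $2+2\cosh\delta$. Hence a simple sampling scheme can produce an exactly reversible table of any size.

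\subsection{Balanced Designs}\label{sec:bal}

The first simulation scenario of \citet{ni} draws the cause uniformly from five levels. With the logistic link, Theorem \ref{thm:bal} shows that this design is identifiable for all thresholds and all nonconstant $\beta$. Four levels do not suffice, even if both margins are uniform. With $r=\sqrt{21}$, the table
\begin{align*}
\frac1{192}\begin{pmatrix}
15+3r&9+r&9-r&15-3r\\
9+r&15+5r/7&15-5r/7&9-r\\
9-r&15-5r/7&15+5r/7&9+r\\
15-3r&9-r&9+r&15+3r
\end{pmatrix}
\end{align*}
is positive and dependent, and has uniform margins. All its row and column cross-ratios equal $6$, so it is reversible.

\section{Conclusion}

For the logistic link, the exceptional set of COLP is now known exactly. Three limitations remain. First, the proofs use the fact that $F$ is a M\"obius function of $e^x$, and they say nothing about the probit link. Second, the constants in Theorem \ref{thm:rate} are not explicit and may deteriorate near independence or near the boundary of the simplex. Third, we considered two variables without confounding, and we do not know whether larger graphs admit a similar linear criterion.

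\clearpage

\section*{Proof of Theorem \ref{thm:wave}}

We identify a table with its positive multiples whenever the normalization is irrelevant. Call a table \emph{strict} if $p_{s+1,\ell}/p_{s\ell}$ is strictly increasing in $\ell$ for every $s<S$. This condition is open and is preserved by transposition. The first lemma removes the permutations from the problem.

\begin{Lem}\label{lem:cr}
\begin{enumerate}
\item[(i)] A table satisfies \eqref{eq:colp} with $\sigma$ the identity if and only if all its rows have the same cross-ratios.
\item[(ii)] In that case, $p_{s'\ell}/p_{s\ell}$ is strictly increasing in $\ell$ if $\beta_{s'}>\beta_s$, and constant if $\beta_{s'}=\beta_s$.
\item[(iii)] A strict table lies in $M_0$ if and only if its rows have the same cross-ratios, and in $M_1$ if and only if its columns do.
\item[(iv)] $R_{S,L}$ is the set of strict tables in $M_0\cap M_1$.
\end{enumerate}
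\end{Lem}

\begin{proof}
(i) If $T_0=0,T_1,\dots,T_m$ are the partial sums of $v$, then
\begin{align*}
\chi_j(v)=\frac{(T_j-T_{j-2})(T_{j+1}-T_{j-1})}{(T_{j-1}-T_{j-2})(T_{j+1}-T_j)},
\end{align*}
which is invariant under M\"obius maps of the $T_j$. Put $t_\ell=e^{\gamma_\ell}\in[0,\infty]$ and $z_s=e^{\beta_s}$. The partial sums of row $s$ in \eqref{eq:colp} are $\omega_st_\ell/(t_\ell+z_s)$, so its cross-ratios do not depend on $s$. Conversely, normalize two rows with equal cross-ratios to have sum one. The M\"obius map that matches their first three partial sums matches all of them, by induction. It fixes $0$ and $1$, so it multiplies the odds $T/(1-T)$ by a constant, which must be positive. This is \eqref{eq:colp}.

(ii) The ratio is a positive multiple of $\psi(t_{\ell-1})\psi(t_\ell)$, where $\psi(t)=(t+z_s)/(t+z_{s'})$. On $[0,\infty]$, the function $\psi$ is positive, and it is strictly increasing or constant in the two cases.

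(iii) Suppose that $p$ is strict and satisfies \eqref{eq:colp}. Then $p_{2\ell}/p_{1\ell}$ is strictly increasing in $\ell$ and, by (ii), monotone in $\sigma(\ell)$. So $\sigma$ is the identity or the reversal. Reversing a vector only reverses its list of cross-ratios, so (i) gives the claim for $M_0$. Transposition gives it for $M_1$.

(iv) A strict table in $M_0$ is sorted and dependent by (i)--(iii). Conversely, let $p\in R_{S,L}$. Since $p$ is a dependent member of $M_1$, the transpose of (ii) gives two columns whose ratio takes $S$ distinct values. Hence no two rows are proportional, the $\beta_s$ are distinct, and $p$ is strict.
\end{proof}

We will also use that a positive vector is determined by its first two entries and its cross-ratios:
\begin{align}\label{eq:fill}
v_{j+1}=\frac{v_j(v_{j-1}+v_j)}{(\chi_j-1)v_{j-1}-v_j}.
\end{align}
The next lemma gives coordinates adapted to two adjacent rows.

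\begin{Lem}\label{lem:nf}
Take four consecutive rows of a sorted table, label them $0,1,2,3$, and suppose that $\beta_1<\beta_2$. Row $0$ may be absent. After multiplication by a common positive factor,
\begin{align}\label{eq:nf}
p_{0\ell}=\frac{\nu d_\ell}{(c_{\ell-1}-b)(c_\ell-b)},\quad
p_{1\ell}=\frac{d_\ell}{c_{\ell-1}c_\ell},\quad
p_{2\ell}=d_\ell,\quad
p_{3\ell}=\frac{\mu d_\ell}{(1-ac_{\ell-1})(1-ac_\ell)},
\end{align}
where $d_\ell=c_\ell-c_{\ell-1}$, $\mu,\nu>0$, $0\le b<c_0<\dots<c_L$, and $0\le a<1/c_L$. We have $a=0$ if and only if $\beta_2=\beta_3$, and $b=0$ if and only if $\beta_0=\beta_1$. All these parameters are analytic functions of the table, and $(a,\mu,c_0,c_1)$ is determined by the first two columns of rows $1,2,3$.
\end{Lem}

\begin{proof}
For $\lambda>0$, put $c=\lambda(t+z_1)/(t+z_2)$, and let $c_\ell$ be the image of $t_\ell$. Then $c_0=\lambda z_1/z_2<c_1<\dots<c_L=\lambda$. The partial sums of row $s$ are the values at $c_\ell$ of a M\"obius function whose pole is the image of $t=-z_s$. For $s=0,1,2,3$, these poles are
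\begin{align*}
b=\lambda\frac{z_1-z_0}{z_2-z_0}\in[0,c_0),\qquad 0,\qquad\infty,\qquad\frac1a=\lambda\frac{z_3-z_1}{z_3-z_2}\in(c_L,\infty].
\end{align*}
So each row is a positive multiple of the expression in \eqref{eq:nf}. We choose $\lambda$ and the common factor to make the multiples in rows $1$ and $2$ equal to one.

To recover the parameters, note that $c_{\ell-1}c_\ell=p_{2\ell}/p_{1\ell}$. This gives $c_0c_1$ and $c_2/c_0$. The ratio $d_1/d_2=p_{21}/p_{22}$ then gives $c_1/c_0$, hence $c_0$ and all the $c_\ell$. Next, $(1-ac_0)/(1-ac_2)=p_{32}p_{21}/(p_{31}p_{22})$ gives $a$, and $p_{31}/p_{21}$ gives $\mu$. Row $0$ gives $b$ and $\nu$ in the same way.
\end{proof}

In these coordinates, define for $1\le\ell<L$
\begin{align*}
f_\ell=c_{\ell-1}+c_{\ell+1},\qquad w_\ell=\frac{\mu c_\ell}{1-ac_\ell}-\frac1{c_\ell}-f_\ell,\qquad\eps_\ell=1+\mu+aw_\ell.
\end{align*}
A tilde will denote the result of replacing $(c_j,a,\mu)$ by $(1/c_j,b,\nu)$ in an expression. For example, $\tilde f_\ell=1/c_{\ell-1}+1/c_{\ell+1}$. Taking differences term by term gives
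\begin{align}\label{eq:box}
(\Box p)_{2\ell}=w_\ell-w_{\ell-1},\qquad(\Box p)_{1\ell}=\tilde w_{\ell-1}-\tilde w_\ell.
\end{align}
The cross-ratio of column $\ell$ on rows $1,2,3$ is
\begin{align*}
k_\ell=(1+c_{\ell-1}c_\ell)\left[1+(1-ac_{\ell-1})(1-ac_\ell)/\mu\right],
\end{align*}
and on rows $0,1,2$ it is $\tilde k_\ell$. Write $c=c_\ell$. Then $\mu k_\ell$ and $\mu k_{\ell+1}$ are the values at $x=c_{\ell-1}$ and $x=c_{\ell+1}$ of the quadratic
\begin{align*}
-ac(1-ac)x^2+\left[\mu c+(c-a)(1-ac)\right]x+\mu+1-ac.
\end{align*}
Subtracting the two values gives
\begin{align}\label{eq:dk}
\mu(k_{\ell+1}-k_\ell)=c_\ell(1-ac_\ell)(c_{\ell+1}-c_{\ell-1})\,\eps_\ell,
\end{align}
and the same identity holds with tildes. So the wave equation says that $w_\ell$ is constant, whereas equality of the column cross-ratios says that $\eps_\ell=0$.

\subsection*{Part (a)}

By Lemma \ref{lem:cr}, the $\beta_s$ are distinct and the columns have the same cross-ratios. Apply Lemma \ref{lem:nf} to any three consecutive rows, so that $a>0$. By \eqref{eq:dk}, $\eps_\ell=0$, and thus $w_\ell=-(1+\mu)/a$ for all $\ell$. By \eqref{eq:box}, the residual vanishes on the middle row.

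\subsection*{Part (b)}

The task is to show that if $w_\ell$ and $\tilde w_\ell$ are both constant, then $\eps_\ell=\tilde\eps_\ell=0$. We first derive a linear system for these unknowns. For any four rows of the form \eqref{eq:nf}, the definition of $w_\ell$ gives
\begin{align}\label{eq:Z}
Z_\ell:=(1-ac_\ell)f_\ell+c_\ell+\frac1{c_\ell}=a-w_\ell+\eps_\ell c_\ell.
\end{align}
For $1<\ell<L$, we have the identity
\begin{align}\label{eq:key}
\frac{c_\ell Z_{\ell-1}+c_{\ell-2}\tilde Z_{\ell-1}}{f_{\ell-1}}=\frac{c_{\ell-1}Z_\ell+c_{\ell+1}\tilde Z_\ell}{f_\ell}.
\end{align}
Indeed, since $\tilde f_j=f_j/(c_{j-1}c_{j+1})$, both sides equal $x+y+1/x+1/y-axy-b/(xy)$ with $x=c_{\ell-1}$ and $y=c_\ell$.

Suppose now that $w_\ell=w$ and $\tilde w_\ell=\tilde w$ for all $\ell$, so that $\eps_\ell=\eps$ and $\tilde\eps_\ell=\tilde\eps$ are also constant. Put $\kappa=(a-w)-(b-\tilde w)$. Substitute the last expression in \eqref{eq:Z} into \eqref{eq:key}, subtract the right side from the left, and divide by
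\begin{align*}
G_\ell=\frac{c_\ell}{f_{\ell-1}}-\frac{c_{\ell-1}}{f_\ell}=\frac{c_\ell c_{\ell+1}-c_{\ell-2}c_{\ell-1}}{f_{\ell-1}f_\ell}=-\tilde G_\ell>0.
\end{align*}
The result is
\begin{align}\label{eq:lin}
\kappa+\eps U_\ell-\tilde\eps\,\tilde U_\ell=0,\qquad\text{where}\quad U_\ell=\frac{c_{\ell-1}c_\ell(f_\ell-f_{\ell-1})}{c_\ell f_\ell-c_{\ell-1}f_{\ell-1}}.
\end{align}
When $L\ge5$, this gives at least three equations for $(\kappa,\eps,\tilde\eps)$. The next lemma shows that they are independent. It depends on the positivity of the table.

\begin{Lem}\label{lem:det}
If $L\ge5$ and $w_\ell$ and $\tilde w_\ell$ are constant, then the vectors $(1,U_\ell,\tilde U_\ell)$, $\ell=2,3,4$, are linearly independent.
\end{Lem}

\begin{proof}
We compare the slopes of the two segments joining the points $(U_\ell,\tilde U_\ell)$. Put
\begin{align*}
W_\ell=\frac{c_\ell f_\ell-c_{\ell-1}f_{\ell-1}}{c_\ell-c_{\ell-1}}=\frac{c_\ell c_{\ell+1}-c_{\ell-2}c_{\ell-1}}{c_\ell-c_{\ell-1}}>0,\qquad\text{so that}\quad\tilde W_\ell=\frac{W_\ell}{c_{\ell-2}c_{\ell+1}}.
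\end{align*}
Then $U_\ell=c_j-c_jf_j/W_\ell$ for both $j=\ell-1$ and $j=\ell$. Hence $U_{\ell+1}-U_\ell=c_\ell f_\ell(W_{\ell+1}-W_\ell)/(W_\ell W_{\ell+1})$. By hypothesis, $c_jf_j=\mu c_j^2/(1-ac_j)-1-wc_j$. The second divided difference of $c^2/(1-ac)$ at three points $c_j$ is $1/\prod(1-ac_j)$. Therefore, for $\ell=2,3$,
\begin{align*}
U_{\ell+1}-U_\ell&=\frac{\mu\,c_\ell\,(c_{\ell+1}^2-c_{\ell-1}^2)}{W_\ell W_{\ell+1}\prod_{j=\ell-1}^{\ell+1}(1-ac_j)},\\
\tilde U_\ell-\tilde U_{\ell+1}&=\frac{c_{\ell-2}c_{\ell+2}}{c_{\ell-1}c_\ell c_{\ell+1}}\cdot\frac{\nu\,(c_{\ell+1}^2-c_{\ell-1}^2)}{W_\ell W_{\ell+1}\prod_{j=\ell-1}^{\ell+1}(1-b/c_j)},
\end{align*}
where the second formula is the tilde version of the first. Both quantities are positive. Let $\tau_\ell$ be the first divided by the second. It suffices to show that
\begin{align}\label{eq:tau}
\frac{\tau_3}{\tau_2}=\frac{c_0c_3c_4^2}{c_1^2c_2c_5}\cdot\frac{1-ac_1}{1-ac_4}\cdot\frac{1-b/c_4}{1-b/c_1}
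\end{align}
exceeds one. Only the first five columns are involved. Rotating this $4\times5$ block by a half turn replaces $c_j$ by $1/c_{5-j}$ and exchanges $(a,\mu)$ with $(b,\nu)$. This preserves the hypothesis and the value of \eqref{eq:tau}, and it inverts $c_1c_4/(c_2c_3)$. So we may assume that $c_4/c_2\ge c_3/c_1$.

For $j=1$ and $j=4$, the hypothesis gives
\begin{align*}
(1-ac_j)\frac{f_j-f_2}{c_j-c_2}&=\frac\mu{1-ac_2}+\frac{1/c_j-a}{c_2},\\
(1-b/c_j)\frac{\tilde f_j-\tilde f_2}{1/c_j-1/c_2}&=\frac\nu{1-b/c_2}+c_2(c_j-b).
\end{align*}
Both right sides are positive. The first is larger at $j=1$ and the second is larger at $j=4$. Thus
\begin{align*}
\frac{1-ac_1}{1-ac_4}>\frac{f_4-f_2}{f_2-f_1}\cdot\frac{c_2-c_1}{c_4-c_2},\qquad
\frac{1-b/c_4}{1-b/c_1}>\frac{\tilde f_1-\tilde f_2}{\tilde f_2-\tilde f_4}\cdot\frac{1/c_2-1/c_4}{1/c_1-1/c_2}.
\end{align*}
The product of the two last factors is $c_1/c_4$. Moreover,
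\begin{align*}
\frac{f_4-f_2}{\tilde f_2-\tilde f_4}=c_1c_5,\qquad f_2-f_1=d_1+d_3,\qquad\tilde f_1-\tilde f_2=\frac{d_1}{c_0c_1}+\frac{d_3}{c_2c_3}.
\end{align*}
Inserting these in \eqref{eq:tau} and then using $c_4/c_2\ge c_3/c_1$, we obtain
\begin{align*}
\frac{\tau_3}{\tau_2}&>\frac{c_0c_3c_4}{c_2(d_1+d_3)}\left(\frac{d_1}{c_0c_1}+\frac{d_3}{c_2c_3}\right)
\ge\frac1{d_1+d_3}\left(d_1\frac{c_3^2}{c_1^2}+d_3\frac{c_0c_3}{c_1c_2}\right)\\
&>\frac{d_1c_3+d_3c_0}{c_1(d_1+d_3)}=1+\frac{d_1d_2}{c_1(d_1+d_3)}>1.\qedhere
\end{align*}
\end{proof}

Now let $p$ be as in part (b), with its original row labels. We claim that $\beta_s<\beta_{s+1}$ for some $2\le s\le S-2$. Otherwise $\beta_2=\dots=\beta_{S-1}$. A half turn preserves sortedness, because $F(-x)=1-F(x)$, so by dependence we may assume that $\beta_1<\beta_2=\beta_3\le\beta_4$. Rows $2$ and $3$ are proportional, and the wave equations on these rows give
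\begin{align*}
\frac{p_{1\ell}+p_{3\ell}}{p_{2\ell}}=\frac{p_{2\ell}+p_{4\ell}}{p_{3\ell}},\qquad1<\ell<L.
\end{align*}
By Lemma \ref{lem:cr}(ii), the left side is strictly decreasing in $\ell$ and the right side is nondecreasing. This contradiction proves the claim.

For such an $s$, apply Lemma \ref{lem:nf} to rows $s-1,\dots,s+2$. By \eqref{eq:box}, $w_\ell$ and $\tilde w_\ell$ are constant. By \eqref{eq:lin} and Lemma \ref{lem:det}, $\eps=\tilde\eps=0$. Since $\eps=1+\mu+aw$, this forces $a>0$, and likewise $b>0$. Hence $\beta_{s-1}<\beta_s$ and $\beta_{s+1}<\beta_{s+2}$, and the argument can be repeated on the neighboring sets of four rows until all rows are covered. It follows that $p$ is strict and, by \eqref{eq:dk}, that its columns have the same cross-ratios. So $p\in M_1$.

\subsection*{Part (c)}

Write the first three rows of the table $p^*$ of \eqref{eq:hankel} in the form \eqref{eq:nf}. They have $w_\ell=w^*=-(1+\mu)/a$. Keep $(a,\mu,c_0,c_1)$, choose $w\ne w^*$ close to $w^*$, and redefine $c_2,\dots,c_L$ successively by $w_\ell=w$. By continuity, \eqref{eq:nf} gives a strict $3\times L$ table. It lies in $M_0$, because the partial sums of each row are M\"obius functions of $c_\ell$. It has zero residual by \eqref{eq:box}. It is not in $M_1$, by \eqref{eq:dk} and Lemma \ref{lem:cr}(iii). This settles $S=3$.

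For $L=4$ and any $S$, extend this table one row at a time. Define the two middle entries of the new row by the wave equation. Define its two outer entries by \eqref{eq:fill}, read forward and backward, with the cross-ratios of the first row. At $w=w^*$ this construction returns $p^*$, so for $w$ close to $w^*$ it returns a strict table. That table lies in $M_0$ and has zero residual, and its columns still have unequal cross-ratios on the first three rows. Deleting its last column settles $L=3$. \qed

\section*{Proof of Theorem \ref{thm:class}}

\subsection*{Parts (a) and (b)}

By Lemmas \ref{lem:cr} and \ref{lem:nf}, the parameters $a,\mu>0$ and $0<c_0<\dots<c_L<1/a$ are global analytic coordinates on the strict $3\times L$ tables of $M_0$. By \eqref{eq:dk}, such a table is reversible exactly when every $\eps_\ell$ vanishes, which is \eqref{eq:mcm}. This proves (a).

The recurrence determines $c_2,\dots,c_L$ from $(a,\mu,c_0,c_1)$, and the required inequalities define an open subset of $\mathbb R^4$. This proves (b) for $S=3$, with nonemptiness given by \eqref{eq:hankel}. Transposition proves it for $L=3$. For the general case we use the following lemma.

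\begin{Lem}\label{lem:glue}
Let $p\in M_0$ be strict. If its first three rows form a reversible table, and so do its first three columns, then $p$ is reversible.
\end{Lem}

\begin{proof}
Write any four consecutive rows as in \eqref{eq:nf}, with $a,b>0$, and put $\Pi_\ell=c_{\ell-1}c_\ell$. Eliminating $c_{\ell-1}+c_\ell$ between the formulas for $k_\ell$ and $\tilde k_\ell$ gives
\begin{align*}
b\mu k_\ell=a\nu\Pi_\ell^2\,\tilde k_\ell+(1+\Pi_\ell)\left[b(1+\mu-ab)-a(1+\nu-ab)\Pi_\ell\right].
\end{align*}
If $\tilde k_\ell$ is constant in $\ell$, then $k_\ell$ is a polynomial of degree at most two in $\Pi_\ell$. We have $k_1=k_2=k_3$ by hypothesis, and $\Pi_1<\Pi_2<\Pi_3$, so this polynomial is constant. Equality of the column cross-ratios therefore passes from each triple of consecutive rows to the next.
\end{proof}

Let $p\in R_{S,L}$. By the cases already proved, its upper left block determines its first three rows and its first three columns. The remaining entries are then determined by \eqref{eq:fill}, using the cross-ratios of the first row. So the block map is injective. The same construction is defined and analytic for all nearby blocks in $R_{3,3}$. It yields tables near $p$, hence strict, whose rows share their cross-ratios. These tables are reversible by Lemma \ref{lem:glue}. Thus $R_{S,L}$ is the graph of an analytic map over an open subset of $R_{3,3}$. It contains \eqref{eq:hankel}, and (b) follows.

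\subsection*{Part (c)}

Let $p\in R_{S,L}$. The points $t_0,\dots,t_L,-z_1,\dots,-z_S$ from the proof of Lemma \ref{lem:cr} are distinct. Apply a real M\"obius map that sends them to finite points $\xi_0,\dots,\xi_L,x_1,\dots,x_S$. The partial sums of row $s$ are values at $\xi_\ell$ of a M\"obius function with pole $x_s$. The same construction for the columns gives distinct points $e_0,\dots,e_S,y_1,\dots,y_L$. Hence there are nonzero numbers $u_s$ and $v_\ell$ with
\begin{align}\label{eq:AB}
p_{s\ell}=\frac{u_s}{A_\ell(x_s)}=\frac{v_\ell}{B_s(y_\ell)},
\end{align}
where
\begin{align*}
A_\ell(x)=\frac{(x-\xi_{\ell-1})(x-\xi_\ell)}{\xi_\ell-\xi_{\ell-1}},\qquad B_s(y)=\frac{(y-e_{s-1})(y-e_s)}{e_s-e_{s-1}}.
\end{align*}
By interpolation in $x$, there is a polynomial $Q(x,y)$ of degree at most two in each variable with $Q(x_s,y)=u_sB_s(y)$ for $s=1,2,3$. In fact,
\begin{align}\label{eq:Q}
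Q(x,y_\ell)=v_\ell A_\ell(x)\quad\text{and}\quad Q(x_s,y)=u_sB_s(y)\qquad\text{for all }s,\ell.
\end{align}
To see this, note that by \eqref{eq:AB} the two sides of the first identity agree at $x_1,x_2,x_3$. The two sides of the second then agree at $y_1,y_2,y_3$.

This is the Poncelet configuration mentioned in Section \ref{sec:id}. Write $Q=(1,x,x^2)N(1,y,y^2)^T$. The matrix $N$ is invertible, because $A_1,A_2,A_3$ are linearly independent. The points $(1:x:x^2)$ trace a conic, and the lines $N(1,y,y^2)^T$ are the tangents of a second conic. By \eqref{eq:Q}, the chords $\xi_{\ell-1}\xi_\ell$ and $x_sx_{s+1}$ of the first conic are tangent to the second.

Suppose first that the curve $Q=0$ in $\mathbb{CP}^1\times\mathbb{CP}^1$ is smooth. It then has genus one, so it is a torus $\mathbb C/\Lambda$ on which $x$ and $y$ are elliptic functions of degree two. Every such function is a M\"obius function of a translate of the Weierstrass function $\wp$. We may therefore write $x=m_1(\wp(z))$ and $y=m_2(\wp(z-\delta/2))$ with M\"obius maps $m_1,m_2$. The points with a given value of $x$ are $z$ and $-z$. Those with a given value of $y$ are $z$ and $\delta-z$.

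Let $\theta_s$ be the parameter of the point $(x_s,e_{s-1})$. Then $(x_s,e_s)$ has parameter $-\theta_s$, and $(x_{s+1},e_s)$ has parameter $\theta_s+\delta$. Similarly, let $\phi_\ell+\delta/2$ be the parameter of $(\xi_\ell,y_\ell)$. Then $(\xi_{\ell-1},y_\ell)$ has parameter $\delta/2-\phi_\ell$, and $(\xi_\ell,y_{\ell+1})$ has parameter $-\phi_\ell-\delta/2$. So we may take $\theta_s$ and $\phi_\ell$ to be arithmetic progressions with difference $\delta$, and
\begin{align*}
x_s&=m_1(\wp(\theta_s)),&\xi_{\ell-1}&=m_1(\wp(\phi_\ell-\delta/2)),&\xi_\ell&=m_1(\wp(\phi_\ell+\delta/2)),\\
y_\ell&=m_2(\wp(\phi_\ell)),&e_{s-1}&=m_2(\wp(\theta_s-\delta/2)),&e_s&=m_2(\wp(\theta_s+\delta/2)).
\end{align*}
Since $e_{s-1}\ne e_s$ and $\xi_{\ell-1}\ne\xi_\ell$, neither $2\theta_s$ nor $2\phi_\ell$ lies in $\Lambda$. Thus $\wp'$ is finite and nonzero at $\theta_s$ and $\phi_\ell$.

Put $H_{s\ell}=h(\theta_s+\phi_\ell)-h(\theta_s-\phi_\ell)$. The classical identity $\zeta(u+v)+\zeta(u-v)-2\zeta(u)=\wp'(u)/(\wp(u)-\wp(v))$ \citep[Chapter 20]{ww} gives
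\begin{align*}
H_{s\ell}=\frac{\wp'(\theta_s)}{\wp(\theta_s)-\wp(\phi_\ell+\delta/2)}-\frac{\wp'(\theta_s)}{\wp(\theta_s)-\wp(\phi_\ell-\delta/2)}.
\end{align*}
This is the increment from $\xi_{\ell-1}$ to $\xi_\ell$ of a M\"obius function with pole $x_s$. By \eqref{eq:AB}, $H_{s\ell}/p_{s\ell}$ is nonzero and does not depend on $\ell$. Since $h$ is even, the same argument with $\theta$ and $\phi$ exchanged shows that it does not depend on $s$. Hence $p\propto H$, which is the stated form.

It remains to show that tables with a smooth curve are dense. Given any $p\in R_{S,L}$, perturb its $Q$ slightly to a real polynomial with a smooth curve. This is possible because the singular curves form a proper algebraic subset. Keep $x_1$ and $y_1$. Each remaining point is obtained successively as a simple root of one of the quadratics $Q(x_s,\cdot)$, $Q(\cdot,e_s)$ with $0<s<S$, $Q(\cdot,y_\ell)$, and $Q(\xi_\ell,\cdot)$ with $0<\ell<L$. Indeed, by \eqref{eq:Q}, each of these is nonzero and has two distinct real roots. So the points move continuously, and \eqref{eq:Q} persists with nearby $u_s$ and $v_\ell$. The table $u_sv_\ell/Q(x_s,y_\ell)$ is then close to $p$, hence strict, and it satisfies \eqref{eq:AB}. Its rows therefore share their cross-ratios, as do its columns, so it lies in $R_{S,L}$. \qed

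\section*{Proof of Theorem \ref{thm:bal}}

Suppose that $p$ is reversible. After sorting, and transposing if necessary, we may assume that $p\in R_{S,L}$ and that five of its rows have the same sum $\bar\omega$. We use \eqref{eq:AB} and \eqref{eq:Q}, which hold whether or not the curve is smooth. Since $1/A_\ell(x)=1/(x-\xi_\ell)-1/(x-\xi_{\ell-1})$, the row sums are
\begin{align*}
\omega_s=\frac{u_s(\xi_L-\xi_0)}{(x_s-\xi_0)(x_s-\xi_L)}.
\end{align*}
Let $\Delta(x)=Q_y^2-2QQ_{yy}$ be the discriminant of $Q$ in $y$, where subscripts denote partial derivatives. It is a polynomial in $x$ of degree at most four. Each $B_s$ has discriminant one, so $\Delta(x_s)=u_s^2$. The identity
\begin{align*}
(\xi_L-\xi_0)^2\Delta(x)=\bar\omega^2(x-\xi_0)^2(x-\xi_L)^2
\end{align*}
therefore holds at five distinct points, and hence for all $x$. In particular, $\Delta(\xi_0)=\Delta'(\xi_0)=0$.

At the point $(\xi_0,y_1)$, \eqref{eq:Q} gives $Q=0$ and $Q_x=-v_1\ne0$. So $\Delta(\xi_0)=0$ gives $Q_y=0$ there, and then $\Delta'(\xi_0)=-2Q_xQ_{yy}=0$ gives $Q_{yy}=0$. Thus $Q(\xi_0,\cdot)$ is identically zero. This contradicts $Q(\xi_0,y_2)=v_2A_2(\xi_0)\ne0$. The table in Section \ref{sec:bal} shows that four levels do not suffice. \qed

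\section*{Proof of Theorem \ref{thm:rate}}

\subsection*{Part (a)}

By compactness, it suffices to prove the bounds for $p\in K$ near each $p^0\in K$. By Lemma \ref{lem:cr}(i), $M_1$ is a finite union, over permutations, of zero sets of continuous functions. So it is closed among positive tables. If $p^0\notin M_1$, then $\dist(p^0,M_1)>0$, and $\|\Box p^0\|>0$ by Theorem \ref{thm:wave}(b). The bounds near $p^0$ follow by continuity.

Now let $p^0\in M_1$. Then $p^0$ and all nearby tables are strict. Let $D(p)$ be the largest absolute difference between corresponding cross-ratios of adjacent columns. All $O(\cdot)$ terms below are uniform near $p^0$.

We first compare $D(p)$ with $\dist(p,M_1)$. Near $p^0$, the function $D$ is Lipschitz and, by Lemma \ref{lem:cr}(iii), vanishes on $M_1$. Since $\dist(p,M_1)\le\|p-p^0\|$, only nearby members of $M_1$ matter in the infimum. So $D(p)=O(\dist(p,M_1))$. Conversely, keep the first two rows of $p$, refill every column by \eqref{eq:fill} with the cross-ratios of the first column, and normalize. This gives a table in $M_1$ within $O(D(p))$ of $p$.

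We next compare $D(p)$ with $\|\Box p\|$. For each set of four consecutive rows, the parameters and the common factor in \eqref{eq:nf} are continuous in $p$, and $a,b>0$ at $p^0$. By \eqref{eq:dk}, $D(p)$ is within constant factors of the largest $|\eps_\ell|$ or $|\tilde\eps_\ell|$ over these sets. Since $\eps_\ell-\eps_{\ell-1}=a(w_\ell-w_{\ell-1})$, and likewise with tildes, \eqref{eq:box} gives $\|\Box p\|=O(D(p))$.

For the reverse bound, \eqref{eq:box} shows that $w_\ell,\tilde w_\ell,\eps_\ell,\tilde\eps_\ell$ differ from their values at $\ell=1$ by $O(\|\Box p\|)$. The identities \eqref{eq:Z} and \eqref{eq:key} hold without the wave equation. So, with $\kappa=(a-w_1)-(b-\tilde w_1)$, the derivation of \eqref{eq:lin} gives
\begin{align*}
\kappa+\eps_1U_\ell-\tilde\eps_1\tilde U_\ell=O(\|\Box p\|),\qquad\ell=2,3,4.
\end{align*}
The matrix of this system is invertible at $p^0$, by Theorem \ref{thm:wave}(a) and Lemma \ref{lem:det}. Its inverse is therefore bounded nearby. Hence all $\eps_\ell$ and $\tilde\eps_\ell$ are $O(\|\Box p\|)$, and so is $D(p)$.

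\subsection*{Parts (b) and (c)}

Let $m>0$ be the smallest entry of any table in $K$. For every distribution $q$,
\begin{align}\label{eq:kl}
KL(q\|p)\le\sum_{s,\ell}\frac{(q_{s\ell}-p_{s\ell})^2}{p_{s\ell}}\le\frac{\|q-p\|^2}m.
\end{align}
Let $\hat p$ be the empirical distribution. If the likelihood rule errs, then $\inf_{q\in M_1}KL(\hat p\|q)\le KL(\hat p\|p)$. Pinsker's inequality $\|\hat p-q\|^2\le2KL(\hat p\|q)$, together with \eqref{eq:kl} and the triangle inequality, then gives
\begin{align*}
\dist(p,M_1)\le\left(1+\sqrt{2/m}\right)\|\hat p-p\|.
\end{align*}
Hoeffding's inequality and a union bound over sets of cells give $P_p(\|\hat p-p\|\ge t)\le2^{SL}e^{-nt^2/2}$. With part (a), this proves (b), after decreasing $C_1$ if necessary.

For (c), choose $q\in M_1$ with $\|q-p\|\le2\dist(p,M_1)$. If the distance is zero, take $q=p$, which is allowed because $M_1$ is closed among positive tables. The Bretagnolle--Huber inequality \citep[Lemma 2.6]{tsybakov} states that the two error probabilities of any test between $p$ and $q$, based on $n$ observations, sum to at least $\frac12\exp(-nKL(q\|p))$. By \eqref{eq:kl} and part (a), this proves (c), after increasing $C_2$ if necessary. \qed

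\end{document}
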